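\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Inf}{Inf}

\title{Regular Multi-Kernel Codes: A Junta Theorem\\
for MAP Decoding and a Criterion for Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which information sets make a regular multi-kernel code reliable under MAP decoding. Regular means that the kernels have bounded size and that, in all but boundedly many kernel positions, the information set is monotone and the code has a transitive symmetry. Every decreasing monomial code is regular, including Ar{\i}kan's polar codes and Reed--Muller codes. For every $\eta>0$ and every binary memoryless symmetric (BMS) channel, we prove that the equivocation of a regular code of length $N$ is given, to within $\eta N$, by rate inequalities that involve only $K$ kernels at a time. The number $K$ does not depend on the length, the information set or the channel. For polarizing kernels, these inequalities hold asymptotically if and only if freezing $o(N)$ further bits makes the block error probability vanish. We also deduce that regular codes in which the largest influence of a kernel position tends to zero achieve capacity on all BMS channels under bit-MAP decoding.
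\end{abstract}

\section{Introduction}
Polar codes \cite{polar} and Reed--Muller (RM) codes are spanned by rows of the same matrix $T_2^{\otimes m}$, where $T_2=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, and differ only in their information set. The construction extends to larger kernels \cite{ksu} and to products of different kernels \cite{mk}, whose polarization and error exponent were studied in \cite{source}. These polarization results concern one information set, made of the positions that are most reliable under successive cancellation.

Other information sets are often preferred when the decoder is closer to the maximum a posteriori (MAP) rule. Examples are the distance and hybrid designs of multi-kernel codes \cite{design}, interpolations between polar and RM codes \cite{mhu}, and symmetric monomial codes \cite{iu}. Capacity results for such choices cover particular families. On the erasure channel they include RM codes \cite{kudekar} and Berman codes \cite{berman}. On general binary memoryless symmetric (BMS) channels they include RM codes \cite{rp,as,assv,yap} and their products \cite{pr}. To our knowledge, no criterion was available for an arbitrary decreasing monomial code \cite{bardet}.

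In this paper, we give such a criterion for \emph{regular} multi-kernel codes. These have kernels of bounded size, and are monotone and transitive in all but boundedly many kernel positions. Any few kernels form a short inner block, and a decodable code cannot spend more rate inside a subspace of this block than the channel carries there. Theorem~\ref{th-main} shows that these evident obstructions are the only ones: on every BMS channel, they account for the equivocation up to an arbitrarily small fraction of the length. For polarizing kernels, Theorem~\ref{th-criterion} turns this into a necessary and sufficient condition for vanishing block error after $o(N)$ further bits are frozen. Theorem~\ref{th-influence} shows, in particular, that every sequence of monotone Boolean functions with vanishing influences defines codes that achieve capacity on all BMS channels under bit-MAP decoding. RM codes correspond to symmetric threshold functions. All three theorems are asymptotic and provide no efficient decoder.

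The closest earlier work is by Abbe, Sandon, Shashkov and Viazovska \cite{assv}. We take from it the idea of measuring a polarization step by a conditional Ruzsa distance and applying the entropic Freiman--Ruzsa theorem \cite{ggmt}. Their next step uses the full affine group of RM codes, which is not available here. We instead apply the theorem to a maximizer of a supermodular functional, in the spirit of principal partitions \cite{fujishige}. We then compare the maximizers for two random restrictions of the code, and finish with a subspace version of Friedgut's junta argument \cite{friedgut}.

Section II sets up the model and the class of codes. Section III states and proves the main theorem, and Section IV derives the capacity results. The longer computations are in the appendices.

\section{System model and code definition}
This section introduces the information carried by a subspace and the codes to which our results apply.

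\subsection{Channel model}
Let $W$ be a BMS channel of capacity $I(W)$, with information measured in bits. For a subspace $V\subseteq\F^N$, let $X$ be uniform on $V$ and let $Y$ be the output of $N$ independent uses of $W$. We write
\begin{equation*}
I(V)\triangleq I(X;Y),\quad H(V)\triangleq H(X|Y)=\dim V-I(V),
\end{equation*}
and call $H(V)$ the \emph{equivocation}. Subspaces are compared in the metric $\dist(V,V')\triangleq\dim(V+V')-\dim(V\cap V')$.

\begin{lemma}\label{lem-basic}
If $V'\subseteq V$, then
\begin{equation}\label{eq-chain}
I(V)-I(V')=I(X \bmod V';Y),
\end{equation}
which lies between $0$ and $\dim V-\dim V'$. For all $V,V'$,
\begin{equation}\label{eq-submod}
I(V+V')+I(V\cap V')\le I(V)+I(V'),
\end{equation}
with equality if $V$ and $V'$ have disjoint supports.
\end{lemma}
\begin{proof}
By channel symmetry, all cosets of $V'$ carry the same information, so \eqref{eq-chain} is the chain rule. For \eqref{eq-submod}, transmit $X+X'$, with $X'$ uniform on $V'$ and independent of $X$. Then $I(V+V')-I(V')=I(X\bmod V\cap V';Y)$. Revealing $X'$ can only increase this quantity, and turns it into $I(V)-I(V\cap V')$. The case of equality follows from memorylessness.
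\end{proof}

\subsection{Multi-kernel code construction}
Let $G_N=T_{l_1}\otimes\dots\otimes T_{l_m}$, where each factor is an invertible binary matrix of size $l_j\ge2$. Factors of equal size may differ. Rows and columns are indexed by $\Omega\triangleq\prod_j[1:l_j]$, whose $m$ components we call \emph{digits}. For a set $D$ of digits, let $\Omega_D\triangleq\prod_{j\in D}[1:l_j]$ and $N_D\triangleq|\Omega_D|$. For $z\in\Omega_D$, let $t_z$ be the corresponding row of $\bigotimes_{j\in D}T_{l_j}$.

The code $C$ with information set $\cI\subseteq\Omega$ is spanned by the rows $t_i$, $i\in\cI$, and has rate $R=|\cI|/N$. For $z\in\Omega_D$, the \emph{section} $C[z]$ is the code on the remaining digits with information set $\{i:(z,i)\in\cI\}$. Up to the order of the tensor factors,
\begin{equation}\label{eq-sections}
C=\bigoplus_{z\in\Omega_D}t_z\otimes C[z].
\end{equation}
The \emph{restriction} $C_z\triangleq\F^{\Omega_D}\otimes C[z]$ consists of $N_D$ independent copies of the section. It is again a multi-kernel code of length $N$, and we denote its information set by $\cI_z$.

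\subsection{Regular codes}
\begin{definition}
Digit $j$ is \emph{regular} if
\begin{enumerate}
\item $\cI$ is monotone in that digit, that is, the sections along it satisfy $C[1]\subseteq\dots\subseteq C[l_j]$; and
\item $C$ is invariant under a transitive group of permutations of $[1:l_j]$ acting on digit $j$ of the column index.
\end{enumerate}
The code is \emph{$l$-regular} if all kernels have size at most $l$ and at most $l$ digits are not regular.
\end{definition}

For the kernel $T_2$, the first condition implies the second. Hence every monomial code closed under taking divisors is regular, and so is every decreasing monomial code. Since kernel transforms preserve degradation, the codes obtained by thresholding reliabilities for any mixture of $T_2$ with boundedly many other kernels of bounded size are regular too. For the kernel $T_3$ of \cite{source}, with rows $111$, $101$, $011$, a digit is regular whenever $C[1]\subseteq C[2]=C[3]$.

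By \eqref{eq-sections}, a permutation of a digit outside $D$ that preserves $C$ preserves each section. Thus regular digits remain regular in every restriction.

\section{MAP decoding of regular multi-kernel codes}
In this section, we reduce the equivocation of a regular code to quantities defined on blocks of bounded length.

\subsection{Definitions}
\begin{definition}
For a set $J$ of digits and a subspace $U\subseteq\F^{\Omega_J}$, the \emph{rate of $C$ inside $U$} is
\begin{equation}
R_J(U)\triangleq\E\dim(C[z]\cap U),
\end{equation}
where $z$ is uniform on $\Omega_{J^c}$. The \emph{local excess} of order $K$ is
\begin{equation}\label{eq-gamma}
\Gamma_K(C,W)\triangleq\max_{|J|\le K}\ \max_{U\subseteq\F^{\Omega_J}}
\frac{R_J(U)-I(U)}{N_J}.
\end{equation}
\end{definition}

Taking $J=\emptyset$ shows that $\Gamma_K\ge(R-I(W))^+$. We call a subspace $V=U\otimes\F^{\Omega_{J^c}}$ with $|J|\le K$ a \emph{$K$-junta}. By \eqref{eq-sections} and Lemma~\ref{lem-basic},
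\begin{equation}\label{eq-junta}
N\Gamma_K=\max_{K\text{-juntas }V}\big[\dim(C\cap V)-I(V)\big].
\end{equation}

\begin{theorem}\label{th-main}
For every $l\ge2$ and $\eta\in(0,1)$ there is an integer $K=K(l,\eta)$ such that, for every $l$-regular code $C$ and every BMS channel $W$,
\begin{equation}
\Gamma_K(C,W)\le\frac{H(C)}{N}\le\Gamma_K(C,W)+\eta.
\end{equation}
\end{theorem}

\subsection{Proof of the junta theorem}
Let $\gamma\triangleq\eta/8$. For a code $C$ and a subspace $V$ of the same ambient space, define
\begin{align*}
\Psi_C(V)&\triangleq\alpha\dim V+(1-3\gamma)\dim(V\cap C)-I(V),\\
\Lambda(C)&\triangleq\max_V\Psi_C(V).
\end{align*}
The parameter $\alpha$ lies in $[\gamma,2\gamma]$, unless another value is shown as a superscript. Lemma~\ref{lem-basic} and the inclusion $(V\cap C)+(V'\cap C)\subseteq(V+V')\cap C$ give
\begin{gather}
|\Psi_C(V)-\Psi_C(V')|\le\dist(V,V'),\label{eq-lip}\\
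\Psi_C(V+V')+\Psi_C(V\cap V')\ge\Psi_C(V)+\Psi_C(V').\label{eq-super}
\end{gather}
By \eqref{eq-super}, a sum of maximizers is a maximizer. Hence there is a largest maximizer $V(C)$. It is invariant under every permutation of the positions that preserves $C$.

We say that a subspace is \emph{free} in digit $j$ if it has the form $\F^{l_j}\otimes U$ with respect to that digit. Let $V^{j+}$ be the smallest such subspace containing $V$, and $V^{j-}$ the largest one contained in $V$. Define
\begin{equation*}
\delta_j(V)\triangleq\frac{\dim V^{j+}-\dim V^{j-}}{N},\qquad
\delta(V)\triangleq\sum_j\delta_j(V).
\end{equation*}
Throughout the proof, this sum runs over the regular digits of the original code.

The first step shows that restricting a digit increases $\Lambda$ in proportion to the dependence of the maximizer on that digit.

\begin{lemma}\label{lem-gain}
If digit $j$ is regular and $z$ is a uniform value of that digit, then
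\begin{equation}\label{eq-gain}
\E\Lambda(C_z)-\Lambda(C)\ge\frac{\gamma N}{14\,l}\,\delta_j(V(C)).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-gain}.
\end{proof}

For a fixed subspace, the same quantity bounds the average effect of a restriction from above.

\begin{lemma}\label{lem-transfer}
For every subspace $V$ and every set $D$ of digits, with $z$ uniform on $\Omega_D$,
\begin{equation}
|\Psi_C(V)-\E\Psi_{C_z}(V)|\le N\sum_{j\in D}\delta_j(V).
\end{equation}
\end{lemma}
\begin{proof}
Restricting one digit at a time, we may assume $D=\{j\}$. Write $V^{j+}=\F^{l_j}\otimes U$. By \eqref{eq-sections},
\begin{equation*}
\dim(V^{j+}\cap C)=\sum_r\dim(U\cap C[r])=\E\dim(V^{j+}\cap C_z).
\end{equation*}
Replacing $V^{j+}$ by $V$ lowers each side by an amount between $0$ and $N\delta_j(V)$.
\end{proof}

These two lemmas yield a near-maximizer whose total dependence on the digits is bounded.

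\begin{lemma}\label{lem-bounded}
There is a constant $B=B(l,\gamma)$ such that every $l$-regular code $C$ admits $\alpha\in[\gamma,2\gamma]$ and a subspace $V$ with
\begin{equation*}
\Psi_C(V)\ge\Lambda(C)-2\gamma N,\qquad \delta(V)\le B.
\end{equation*}
\end{lemma}
\begin{proof}
Draw $\alpha$ uniformly from $[\gamma,2\gamma]$. Independently, let $z$ be an \emph{$\epsilon$-restriction}: it fixes each regular digit with probability $\epsilon$, to a uniform value, independently over the digits. Write $V_z\triangleq V(C_z)$ and $\phi(\epsilon)\triangleq\E\Lambda(C_z)/N$. The function $\phi$ is a polynomial with values in $[0,1]$ for $\epsilon\in[0,1]$.

\emph{Choice of $\epsilon$.} Let $g_j(C)$ denote the left side of \eqref{eq-gain}. Since $g_j(C_z)=0$ when $z$ fixes digit $j$, differentiation and Lemma~\ref{lem-gain} give
\begin{equation}\label{eq-deriv}
\phi'(\epsilon)=\frac{\E\sum_jg_j(C_z)}{(1-\epsilon)N}
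\ge\frac{\gamma}{14\,l}\,\E\delta(V_z).
\end{equation}
In particular, $\phi$ is nondecreasing. Set $\theta\triangleq\gamma^3/100$, $\kappa\triangleq\gamma\theta/(14l)$ and $\epsilon_0\triangleq e^{-2/\kappa}/4$. We have
\begin{equation*}
\int_{\epsilon_0}^{1/4}\big[\epsilon\phi'(\epsilon)+\phi(2\epsilon)-\phi(\epsilon)\big]\frac{d\epsilon}{\epsilon}\le1+\ln2<2,
\end{equation*}
so the bracket is at most $\kappa$ for some $\epsilon\in[\epsilon_0,1/4]$. For this value,
\begin{equation}\label{eq-scale}
\epsilon\,\E\delta(V_z)\le\theta,\qquad\phi(2\epsilon)-\phi(\epsilon)\le\theta.
\end{equation}

\emph{Comparison of two restrictions.} Let $z,z'$ be independent $\epsilon$-restrictions. Let $w$ fix each regular digit left free by both of them with probability $\epsilon/(1-\epsilon)^2$, to a uniform value. Each regular digit is then fixed by $z$ with probability $\epsilon$, by $w$ with probability $\epsilon$, and never by both. Thus $(z,w)$, $(w,z)$ and $(z',w)$ have the same law, and $z\cup w$ is a $2\epsilon$-restriction. Put $\widetilde C\triangleq(C_z)_w=(C_w)_z$. Lemma~\ref{lem-transfer}, applied to $C_z$, and \eqref{eq-scale} give
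\begin{equation}\label{eq-near}
\frac{\E\Psi_{\widetilde C}(V_z)}{N}\ge\phi(\epsilon)-\frac{\theta}{1-\epsilon}
\ge\frac{\E\Lambda(\widetilde C)}{N}-3\theta.
\end{equation}
The same holds for $V_w$.

Let $t\triangleq\gamma^2/4$. Testing $\Lambda^{\alpha+t}$ on $V_z+V_w$ and $\Lambda^{\alpha-t}$ on $V_z\cap V_w$, and using \eqref{eq-super}, we get
\begin{multline}\label{eq-stable}
\Lambda^{\alpha+t}(\widetilde C)+\Lambda^{\alpha-t}(\widetilde C)\\
\ge\Psi_{\widetilde C}(V_z)+\Psi_{\widetilde C}(V_w)+t\dist(V_z,V_w).
\end{multline}
For a fixed code, $\Lambda^\alpha$ is convex in $\alpha\in\mathbb R$, with slopes in $[0,N]$. Hence $\Lambda^{\alpha+t}+\Lambda^{\alpha-t}-2\Lambda^\alpha$ is nonnegative and has integral at most $t^2N$. As $\alpha$ is independent of $\widetilde C$, its expectation is at most $t^2N/\gamma$. Combining this with \eqref{eq-near} and \eqref{eq-stable},
\begin{equation*}
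\frac{\E\dist(V_z,V_w)}{N}\le\frac t\gamma+\frac{6\theta}{t}=0.49\gamma.
\end{equation*}
By the triangle inequality, $\E\dist(V_z,V_{z'})\le0.98\gamma N$.

\emph{Return to the original code.} We now have
\begin{align*}
\E\Psi_C(V_{z'})&\overset{(a)}{\ge}\E\Psi_{C_z}(V_{z'})-\theta N\\
&\overset{(b)}{\ge}(\phi(\epsilon)-0.98\gamma-\theta)N
\overset{(c)}{\ge}\E\Lambda(C)-\gamma N,
\end{align*}
where $(a)$ uses Lemma~\ref{lem-transfer}, \eqref{eq-scale} and the independence of $z$ from $(\alpha,z')$, $(b)$ uses \eqref{eq-lip}, and $(c)$ uses $\phi(\epsilon)\ge\phi(0)$. The two nonnegative variables
\begin{equation*}
\frac{\Lambda(C)-\Psi_C(V_{z'})}{\gamma N}\quad\text{and}\quad
\frac{\epsilon\,\delta(V_{z'})}{\theta}
\end{equation*}
therefore have means at most $1$. For some outcome both are at most $2$, which proves the lemma with $B=1/\epsilon_0$.
\end{proof}

The last step replaces this subspace by a junta.

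\begin{lemma}\label{lem-friedgut}
There is an integer $K=K(l,\gamma,B)$ with the following property. If $C$ is $l$-regular and $\delta(V)\le B$, then some $K$-junta $V'$ satisfies $\Psi_C(V')\ge\Psi_C(V)-2\gamma N$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-junta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
For every subspace $V$, Lemma~\ref{lem-basic} gives
\begin{equation*}
H(C)\ge H(C\cap V)\ge\dim(C\cap V)-I(V),
\end{equation*}
and the lower bound follows from \eqref{eq-junta}. For the upper bound, take $\alpha$ and $V'$ from Lemmas~\ref{lem-bounded} and \ref{lem-friedgut}. Then
\begin{align*}
H(C)&\le\Psi_C(C)+2\gamma N\le\Lambda(C)+2\gamma N\\
&\le\Psi_C(V')+6\gamma N\\
&\le\dim(C\cap V')-I(V')+8\gamma N,
\end{align*}
which is at most $N(\Gamma_K+\eta)$.
\end{proof}

\subsection{Examples}
Let $J$ be a single digit with kernel $T_2$, and let $R^-\le R^+$ be the rates of the two sections along it. The inequalities $R_J(U)\le I(U)$ reduce to
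\begin{equation*}
R^-+R^+\le2I(W),\qquad R^+\le I(W^+),
\end{equation*}
where $W^+$ is the better of Ar{\i}kan's two synthetic channels. A capacity-achieving polar code meets both asymptotically with equality at its first digit. RM codes lie at the other extreme, with $R^+-R^-\to0$.

The maximum in \eqref{eq-gamma} has at most $(m+1)^K$ choices of $J$ and boundedly many choices of $U$, and each $R_J(U)$ can be estimated by sampling. For fixed $l$, $\eta$ and $W$, the value $H(C)/N$ can thus be estimated to within $2\eta$, with high probability, from $\mathrm{polylog}(N)$ membership queries to $\cI$. The value of $K$ given by our proof is, however, of tower type.

Transitivity cannot be dropped. Take all kernels equal to the polarizing matrix with rows $100$, $110$, $001$, and select the indices with at least $m/3$ digits equal to $3$. This set is monotone and has vanishing influences, so \eqref{eq-lowinf} below gives $\Gamma_K\to(1/2-I(W))^+$. But the code sends uncoded bits on about half of the positions, so $H(C)/N\to(1-I(W))/2$. This limit is larger whenever $0<I(W)<1$.

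\section{Capacity-achieving information sets}
We now translate Theorem~\ref{th-main} into statements on error probabilities. We consider sequences of codes with $m\to\infty$ and $l$ fixed.

\subsection{Definitions}
\begin{definition}
The \emph{influence} $\Inf_j$ of digit $j$ is the probability that membership in $\cI$ depends on that digit when the other digits are drawn uniformly.
\end{definition}

Resampling digits one at a time shows that, for $z$ uniform on $\Omega_D$,
\begin{equation}\label{eq-resample}
\E\dist(C,C_z)=\E|\cI\triangle\cI_z|\le N\sum_{j\in D}\Inf_j.
\end{equation}
The functions $\chi_j(i)=\mathbf 1\{i_j=l_j\}-\mathbf 1\{i_j=1\}$ are centered and orthogonal, with squared norm $2/l_j$. For a monotone digit, $\E[\mathbf 1_{\cI}\chi_j]=\Inf_j/l_j$. Bessel's inequality therefore gives
\begin{equation}\label{eq-bessel}
\sum_{j\text{ regular}}\Inf_j^2\le l/2.
\end{equation}

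The $r$-th \emph{partial distance} of a kernel is the Hamming distance from its $r$-th row to the span of the later rows. The kernel is \emph{polarizing} if some partial distance exceeds $1$ \cite{ksu}.

\subsection{A criterion for capacity}
\begin{theorem}\label{th-criterion}
For a sequence of $l$-regular codes with polarizing kernels and a BMS channel $W$, the following are equivalent:
\begin{enumerate}
\item $\Gamma_K(C,W)\to0$ for every fixed $K$;
\item $H(C)=o(N)$;
\item one can freeze $o(N)$ further bits, which may depend on $W$, so that the block-MAP error probability tends to $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Items 1) and 2) are equivalent by Theorem~\ref{th-main}. Item 3) implies 2) by Fano's inequality, since freezing a bit lowers the equivocation by at most $1$. The remaining implication is proved in Appendix~\ref{app-block}.
\end{proof}

When $R\to I(W)$, this characterizes the sequences that achieve the capacity of $W$ up to $o(N)$ frozen bits. If no digit is influential, only the constraint on the total rate remains.

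\begin{theorem}\label{th-influence}
Consider a sequence of $l$-regular codes with $\max_j\Inf_j\to0$. Then, uniformly over BMS channels,
\begin{equation}\label{eq-ideal}
\frac{H(C)}{N}-(R-I(W))^+\to0.
\end{equation}
On every BMS channel with $I(W)>\limsup R$, the average bit-MAP error probability of the code bits tends to $0$.
\end{theorem}
\begin{proof}
Let $\tau\triangleq\max_j\Inf_j$ and $|J|\le K$. By \eqref{eq-resample}, some $z\in\Omega_J$ has $\dist(C,C_z)\le K\tau N$, and so $C_z$ has rate at most $R+K\tau$. Since
\begin{equation*}
C_z\cap(U\otimes\F^{\Omega_{J^c}})=U\otimes C[z],
\end{equation*}
we get $R_J(U)\le R\dim U+2K\tau N_J$. Observing only $\dim U$ positions on which the words of $U$ are uniform shows that $I(U)\ge I(W)\dim U$. Hence, with no regularity assumption,
\begin{equation}\label{eq-lowinf}
0\le\Gamma_K-(R-I(W))^+\le2K\tau.
\end{equation}
Theorem~\ref{th-main} now gives \eqref{eq-ideal}.

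For the second claim, choose $p>0$ with $(1-p)I(W)>\limsup R$. Erase each output independently with probability $p$, and call the result $Y'$. Let $Y_{\sim a}$ be the outputs of $W$ other than $Y_a$, and let $P_a$ be the bit-MAP error probability at position $a$. Then
\begin{align*}
H(X|Y')\ge I(X;Y|Y')&\overset{(a)}{\ge}p\sum_aI(X_a;Y_a|Y_{\sim a})\\
&\overset{(b)}{\ge}2pI(W)\sum_aP_a.
\end{align*}
Here $(a)$ follows from the chain rule over the erased positions and the concavity of mutual information in the input law. Step $(b)$ holds because, by the same concavity, a Bernoulli$(x)$ input carries at least $2\min(x,1-x)I(W)$ bits. The left side is $o(N)$ by \eqref{eq-ideal}.
\end{proof}

For $T_2^{\otimes m}$, Theorem~\ref{th-influence} applies to any monotone Boolean functions with vanishing influences, such as iterated majority or tribes. By \eqref{eq-bessel}, invariance of a monotone set under the cyclic shift of the digits is already enough. The theorem also covers Berman codes and their duals with a fixed base length. Finally, it covers every mixture of $T_2$ and $T_3$ in which the selected rows are those whose product of partial distances exceeds a threshold, since all influences are then $O(m^{-1/2})$.

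\appendices
\section{Proof of Lemma~\ref{lem-gain}}\label{app-gain}
\subsection{Preliminaries}
Partition the positions into blocks indexed by an ordered set. Let $V_{\ge y}$ consist of the words of $V$ that vanish on all blocks before $y$, and let $\gr_yV$ be the projection of $V_{\ge y}$ on block $y$. The map $V\mapsto\gr_yV$ preserves inclusions, and $\sum_y\dim\gr_yV=\dim V$. Applying this to $V\cap C$ gives
\begin{equation}\label{eq-grcap}
\dim(V\cap C)\le\sum_y\dim(\gr_yV\cap\gr_yC).
\end{equation}
By \eqref{eq-chain}, keeping only the outputs of block $y$, we have $I(V_{\ge y})-I(V_{>y})\ge I(\gr_yV)$. Hence
\begin{equation}\label{eq-grI}
I(V)\ge\sum_yI(\gr_yV).
\end{equation}

\begin{lemma}\label{lem-graded}
Let $D$ be a set of regular digits. Partition the positions according to their value $y\in\Omega_D$, ordered lexicographically from any orders on the individual digits. Then $\gr_yC=C[\pi(y)]$ for a permutation $\pi$ of $\Omega_D$.
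\end{lemma}
\begin{proof}
By monotonicity and \eqref{eq-sections}, adding a later row to an earlier row of a kernel in $D$ does not change $C$. By such operations, we can give the rows of each of these kernels distinct first nonzero positions. The rows $t_z$, $z\in\Omega_D$, then also have distinct first nonzero positions. Let $\pi(y)$ index the row that starts at $y$. A word $\sum_zt_z\otimes c_z$ vanishes before block $y$ exactly when $c_{\pi(y')}=0$ for all $y'<y$, and it then equals $c_{\pi(y)}$ on block $y$.
\end{proof}

For laws $\mu,\nu$ on a binary vector space, the Ruzsa distance is
\begin{equation*}
d(\mu;\nu)\triangleq H(\xi+\xi')-\tfrac12H(\xi)-\tfrac12H(\xi'),
\end{equation*}
with $\xi\sim\mu$ and $\xi'\sim\nu$ independent. It satisfies the triangle inequality. The entropic Freiman--Ruzsa theorem \cite[Theorem 1.8]{ggmt} states that, for all $\mu,\nu$, the uniform law $u_Q$ on some subspace $Q$ satisfies
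\begin{equation}\label{eq-pfr}
d(\mu;u_Q)\le6\,d(\mu;\nu),\qquad d(\nu;u_Q)\le6\,d(\mu;\nu).
\end{equation}

\subsection{Information gained across a cut}
Let $V=V(C)$. Maximality implies that, for $V'\subseteq V\subseteq V''$,
\begin{align}
I(V)-I(V')&\le(1-\gamma)\dim(V/V'),\label{eq-down}\\
I(V'')-I(V)&\ge\gamma\dim(V''/V).\label{eq-up}
\end{align}
Let $A$ be the set of positions whose digit $j$ equals $1$, and let $A'$ be its complement. Denote by $V_A^+$ the projection of $V$ on $A$, and by $V_A^-$ the words of $V$ supported on $A$. Define $V_{A'}^\pm$ likewise, and put
\begin{gather*}
V_1\triangleq V_A^+\oplus V_{A'}^-,\qquad V_2\triangleq V_A^-\oplus V_{A'}^+,\\
\Delta\triangleq I(V)-\tfrac12I(V_1)-\tfrac12I(V_2).
\end{gather*}
The projections identify $S\triangleq V/(V_A^-\oplus V_{A'}^-)$ with both $V_A^+/V_A^-$ and $V_{A'}^+/V_{A'}^-$. We claim that
\begin{equation}\label{eq-claim}
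\gamma\dim S\le14\Delta.
\end{equation}

Transmit independent uniform words of $V_A^+$ and $V_{A'}^+$, and let $\xi,\xi'\in S$ be their classes. The class of the whole word modulo $V$ is $\xi+\xi'$. Its classes modulo $V_1$ and $V_2$ are $\xi'$ and $\xi$. Three applications of \eqref{eq-chain} give
\begin{align*}
\Delta&=H(\xi+\xi'|Y)-\tfrac12H(\xi|Y_A)-\tfrac12H(\xi'|Y_{A'})\\
&=\E\,d(\mu_{Y_A};\nu_{Y_{A'}}),
\end{align*}
where $\mu_{Y_A}$ and $\nu_{Y_{A'}}$ are the posterior laws, which are independent.

As in \cite[Corollary 5.5]{assv}, fix a posterior $\nu$ with $\E\,d(\mu_{Y_A};\nu)\le\Delta$. Apply \eqref{eq-pfr} to it and to a posterior $\mu$ with $d(\mu;\nu)\le\Delta$. The triangle inequality gives a subspace $Q\subseteq S$ with $\E\,d(\mu_{Y_A};u_Q)\le7\Delta$. Let $\bar\xi\triangleq\xi\bmod Q$. Adding an independent uniform element of $Q$ to $\xi$ yields conditional entropy $H(\bar\xi|Y_A)+\dim Q$. The last inequality therefore reads
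\begin{equation}\label{eq-e12}
\underbrace{H(\bar\xi|Y_A)}_{e_1}
+\underbrace{\dim Q-H(\xi|\bar\xi,Y_A)}_{e_2}\le14\Delta.
\end{equation}

Let $V'$ be the preimage of $Q$ in $V$. By \eqref{eq-chain}, keeping only the outputs on $A$,
\begin{equation*}
I(V)-I(V')\ge I(\bar\xi;Y_A)=\dim(S/Q)-e_1.
\end{equation*}
Together with \eqref{eq-down}, this gives $\gamma\dim(S/Q)\le e_1$.

Next, let $Q_A$ be the preimage of $Q$ in $V_A^+$, extended by zeros, and let $V''\triangleq V+Q_A$. Since $V\cap Q_A=V_A^-$, we have $\dim(V''/V)=\dim Q$, and
\begin{align*}
I(V'')-I(V)&\overset{(a)}{\le}I(Q_A)-I(V_A^-)\\
&\overset{(b)}{=}I(\xi;Y_A)-I(\bar\xi;Y_A)=e_2,
\end{align*}
where $(a)$ is \eqref{eq-submod} and $(b)$ follows from \eqref{eq-chain} inside $V_A^+$. By \eqref{eq-up}, $\gamma\dim Q\le e_2$. Adding the two bounds and using \eqref{eq-e12} proves \eqref{eq-claim}.

\subsection{End of the proof}
Partition the positions according to digit $j$. The subspace $V$ is invariant under a group that permutes these blocks transitively. It therefore has the same projection on every block, and the same subspace of words supported on every block. Thus $V^{j\pm}=\F^{l_j}\otimes V_A^\pm$, and
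\begin{equation}\label{eq-dimS}
\dim S=N\delta_j(V)/l_j.
\end{equation}

Order the blocks with $A$ first. Applying \eqref{eq-grI} to $V_{A'}^-$ gives $\sum_yI(\gr_yV)\le I(V_1)$. By \eqref{eq-grcap} and Lemma~\ref{lem-graded},
\begin{align*}
\sum_r\Lambda(C[r])&\ge\sum_y\Psi_{\gr_yC}(\gr_yV)\\
&\ge\Lambda(C)+I(V)-I(V_1).
\end{align*}
Placing $A$ last gives the same inequality with $V_2$. Averaging the two, we obtain $\sum_r\Lambda(C[r])\ge\Lambda(C)+\Delta$. Finally, $\Lambda(C_r)\ge l_j\Lambda(C[r])$, as is seen by taking $l_j$ copies of a maximizer. Hence $\E\Lambda(C_z)\ge\Lambda(C)+\Delta$, and \eqref{eq-gain} follows from \eqref{eq-claim} and \eqref{eq-dimS}.

\section{Proof of Lemma~\ref{lem-friedgut}}\label{app-junta}
Write $\delta_j=\delta_j(V)$ and number the regular digits so that $\delta_1\ge\delta_2\ge\cdots$. Then $\delta_j\le B/j$. We define below integers $0=k_0<k_1<\cdots$ that depend only on $l,\gamma,B$. For some $s\le B/\gamma$,
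\begin{equation}\label{eq-middle}
\sum_{k_s<j\le k_{s+1}}\delta_j\le\gamma,
\end{equation}
where indices beyond the last regular digit are ignored. Let $J$ consist of the irregular digits and the first $k_s$ regular ones. Let $D$ consist of the regular digits beyond $k_{s+1}$, and put $L\triangleq N_J\le l^{\,l+k_s}$.

Partition the positions according to $y\in\Omega_{J^c}$, in lexicographic order, and let $U_y\triangleq\gr_yV\subseteq\F^{\Omega_J}$. Take $y$ uniform, and let $y^{(j)}$ be $y$ with digit $j$ resampled. The spaces $\gr_yV^{j\pm}$ do not depend on $y_j$, because $V^{j\pm}$ are direct sums of identical copies along that digit. Both $U_y$ and $U_{y^{(j)}}$ lie between these two spaces, whose dimensions differ by $L\delta_j$ on average. Hence
\begin{equation}\label{eq-edge}
\Prob(U_y\ne U_{y^{(j)}})\le\E\dist(U_y,U_{y^{(j)}})\le L\delta_j.
\end{equation}

We treat the digits in $D$ by Friedgut's argument \cite{friedgut}. For a real function $g$ of $y$, let $g^{\le n}$ be the sum of its Efron--Stein components on at most $n$ digits. Hypercontractivity on products of uniform spaces of size at most $l$ \cite[Chapter 10]{odonnell} gives
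\begin{equation*}
\|g^{\le n}\|_2^2\le(3l)^n\|g\|_{4/3}^2.
\end{equation*}
Fix $U$, and let $g=\mathbf 1\{U_y=U\}$ and $g_j=g-\E_jg$, where $\E_j$ averages over digit $j$. By \eqref{eq-edge}, $\|g_j\|_1\le L\delta_j$, and $|g_j|\le1$. Separating the components on more than $n$ digits from the others,
\begin{align}
\|g-\E_Dg\|_2^2&\le\frac1n\sum_j\|g_j\|_2^2+\sum_{j\in D}\|g_j^{\le n}\|_2^2\nonumber\\
&\le\frac{LB}{n}+\frac{(3l)^n(LB)^{3/2}}{\sqrt{k_{s+1}}}.\label{eq-tail}
\end{align}
The sum of the left side over all $U$ is the probability that $U_y$ changes when all digits in $D$ are resampled. There are at most $2^{L^2}$ subspaces $U$. Using $L\le l^{\,l+k_s}$, we choose first $n$ and then $k_{s+1}$ so that \eqref{eq-tail} makes this probability at most $\gamma$. This defines the sequence $(k_s)$.

Let $y'$ be an independent copy of $y$. Resample the digits in \eqref{eq-middle} one at a time, using \eqref{eq-edge}, and then those in $D$ together. This gives $\E\dist(U_y,U_{y'})\le2\gamma L$. Hence some subspace $U$ satisfies $\sum_y\dist(U_y,U)\le2\gamma N$, and
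\begin{align*}
\Psi_C(U\otimes\F^{\Omega_{J^c}})&\overset{(a)}{=}\sum_y\Psi_{C[\pi(y)]}(U)\\
&\overset{(b)}{\ge}\sum_y\Psi_{C[\pi(y)]}(U_y)-2\gamma N\\
&\overset{(c)}{\ge}\Psi_C(V)-2\gamma N,
\end{align*}
where $(a)$ uses \eqref{eq-sections}, $(b)$ uses \eqref{eq-lip}, and $(c)$ uses \eqref{eq-grcap}, \eqref{eq-grI} and Lemma~\ref{lem-graded}. The lemma holds with $K=l+k_{\lfloor B/\gamma\rfloor}$.

\section{Block error: Proof of Theorem~\ref{th-criterion}}\label{app-block}
Assume that $H(C)=o(N)$. We use a few digits of small influence as a high-rate outer polar code. Concatenation is also used to pass from bit to block error in \cite{zhang}.

Let $D$ be the $q\triangleq\lceil m^{1/3}\rceil$ regular digits of least influence. By \eqref{eq-bessel}, their influences sum to $O(q/\sqrt m)=o(1)$. By \eqref{eq-resample}, some $z\in\Omega_D$ has $|\cI\triangle\cI_z|=o(N)$. Therefore
\begin{equation*}
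N_DH(C[z])=H(C_z)\le\sigma^2N
\end{equation*}
for a positive sequence $\sigma\to0$.

Order the information bits of $C[z]$. Let $W_s$ be the synthetic channel of bit $s$ given the output and the earlier bits. The conditional entropies of these channels sum to $H(C[z])$. Call $s$ \emph{good} if its entropy is at most $\sigma$. At most $\sigma N/N_D$ bits are not good. The entropy $h$ and Bhattacharyya parameter $Z$ of a BMS channel satisfy $Z^2\le h\le Z$. Thus each good bit has
\begin{equation*}
-\log_2Z(W_s)\ge u\triangleq\tfrac12\log_2(1/\sigma),
\end{equation*}
and $u\to\infty$.

Apply the $q$ kernels of $D$ to $W_s$. A row of partial distance $d$ maps a parameter $Z$ to at most $2^lZ^d$ \cite{ksu}. For a path $i\in\Omega_D$, let $\Pi_k$ be the product of its first $k$ partial distances. By induction, the final parameter $Z_{s,i}$ satisfies
\begin{equation*}
-\log_2Z_{s,i}\ge\Pi_q\Big(u-l\sum_{k=1}^q\frac1{\Pi_k}\Big).
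\end{equation*}
Since the kernels are polarizing, $\E[1/\Pi_k]\le(1-1/(2l))^k$ for a uniform path. By Markov's inequality, the set
\begin{equation*}
\mathcal P\triangleq\Big\{i:\ l\sum_k1/\Pi_k\le u-1,\ \ \Pi_q\ge m^2\Big\}
\end{equation*}
misses a fraction at most $2l^2/(u-1)+m^2e^{-q/(2l)}=o(1)$ of the paths.

Let $\mathcal J\subseteq\cI_z$ be the set of pairs $(s,i)$ with $s$ good and $i\in\mathcal P$. Then $|\cI_z\setminus\mathcal J|=o(N)$, and $Z_{s,i}\le2^{-m^2}$ on $\mathcal J$. Apply the chain rule to the bits of $C_z$, ordered first by $s$ and then by $i$. Conditioning on frozen bits cannot increase entropy, so the code with information set $\mathcal J$ has equivocation at most $N2^{-m^2}$. The same bound holds for its subcode with information set $\cI\cap\mathcal J$, which is obtained from $C$ by freezing $o(N)$ bits. The block-MAP error probability is at most the equivocation, and it tends to $0$ because $N\le l^m$.

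\end{document}
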